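\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Dg}{\mathcal{D}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal value functions for uncoupled systems under robust static feedback: nonseparability and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

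\begin{document}
\maketitle

\begin{abstract}
We consider $k$ identical, uncoupled LQ subsystems with independent random initial states. The expected cost is minimized over all static linear state feedbacks whose closed loop matrix has at least a prescribed complex stability radius. Our main result concerns fully actuated subsystems of one fixed (large) dimension, with rational data that include the initial covariance. For these, no algorithm approximates the limit of the optimal cost per subsystem as $k\to\infty$ within any constant factor. Moreover, for every factor and every computable bound on the group size, there are such a subsystem and a number $k$ for which no optimal value function is within this factor of a sum of functions of disjoint groups of subsystems obeying the bound. Both statements hold in continuous and in discrete time. The proof embeds linear equations for orthogonal projections into the control problem and uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
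\end{abstract}

\section{Introduction}

Dynamic programming for a large network is practical only if the optimal value function can be assembled from low dimensional pieces. For an uncoupled system this is immediate, since the value function is the sum of those of the subsystems. Koltai and Junge~\cite{KJ} studied how much of this structure survives a weak coupling. Their first order estimates for LQ problems do not depend on the number of subsystems, but they deteriorate if the stability radius $r(A_{cl})$ of the closed loop matrix is small. Later work has established spatial decay of optimal LQ feedbacks~\cite{Shin} and has turned decaying sensitivities into separable approximations of value functions~\cite{SSGK,SSKG}.

A small stability radius also means that a weak coupling can destabilize the feedback designed for the uncoupled system. The conclusions of~\cite{KJ} therefore propose to impose a lower bound on $r(A_{cl})$. They ask whether an optimal value function exists under this constraint, what it looks like, how it can be computed, and how it compares to the unconstrained one.

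We treat these questions for $k$ copies of one LQ subsystem, with no coupling in the dynamics or in the cost. Every static linear feedback of the full state is allowed, provided that $r(A_{cl})\ge\rho$, and the cost is averaged over independent initial states with a given covariance. One would expect this problem to split into $k$ copies of a small one. It does not. There are subsystems for which robustness is almost free if sufficiently many copies are controlled jointly, and raises the cost by an arbitrarily large factor otherwise. The optimal value function of such an uncoupled system is far from separable. Even for fully actuated subsystems of a fixed dimension, the number of copies which have to cooperate is not bounded by any computable function of the data, and the optimal cost per subsystem in the limit $k\to\infty$ cannot be approximated by any algorithm.

The problem is an instance of mixed $H_2/H_\infty$ control. The usual approach replaces the cost by an upper bound~\cite{BH}, which has a convex reformulation~\cite{KR} and no spurious stationary points~\cite{PWTZ}. For the true cost it is known that dynamic feedback can do better than static feedback~\cite{RK}, and that optimal controllers may have infinite order~\cite{Meg}. Several static synthesis problems with restricted gains or restricted measurements are NP-hard~\cite{BT,Lof,ACNT}. These results concern a single plant of given size, for which static synthesis is decidable. We know of no earlier result on how the optimum under a stability radius constraint depends on the number of uncoupled subsystems.

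In Section~\ref{sec:setting} we state the problem and show that it has a solution. Section~\ref{sec:cont} contains the central construction. From linear equations for orthogonal projections it builds a subsystem such that cheap robust feedbacks for $k$ copies correspond to approximate solutions in $k\times k$ matrices. Section~\ref{sec:disc} transfers this to discrete time. In Section~\ref{sec:number} we give an elementary example and prove the main results, Theorems~\ref{thm:uncomp} and~\ref{thm:nonsep}. Their source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen~\cite{JNVWY}.

\section{The robust optimal value function of an uncoupled system}\label{sec:setting}

A \emph{subsystem} of dimension $n$ is a tuple $\Sys=(A,B,Q,R,\Sigma,\rho)$, where $A\in\R^{n\times n}$, $B$ is a real matrix with $n$ rows, $Q$, $R$ and $\Sigma$ are symmetric positive definite, and $\rho>0$. It is \emph{rational} if all these data are rational, and \emph{fully actuated} if $B=I$. We consider
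\[
\dot x_i=Ax_i+Bu_i,\quad i=1,\dots,k,\qquad\text{with cost}\qquad \sum_{i=1}^k\int_0^\infty x_i^TQx_i+u_i^TRu_i\,dt .
\]
The initial states are independent, with mean zero and covariance $\Sigma$. We write the state space as $\R^n\otimes\R^k$ and \emph{identify every matrix or vector $X$ belonging to one subsystem with $X\otimes I_k$}. Thus all matrices consist of $k\times k$ blocks, and a vector in $\R^n$ becomes an $nk\times k$ matrix.

The \emph{stability radius} $r(M)$ is the distance of $M$, in the spectral norm $\|\cdot\|$, from the complex matrices with an eigenvalue in $\Re s\ge0$; see~\cite{HP}. Hence $r$ is $1$-Lipschitz, and $r(M)\ge\rho$ holds if and only if $M$ is stable and $\|(sI-M)^{-1}\|\le1/\rho$ for $\Re s\ge0$.

A real feedback $u=Kx$ for the $k$ copies is \emph{admissible} if $A_{cl}=A+BK$ satisfies $r(A_{cl})\ge\rho$. It then stabilizes the system under every coupling $\delta A$ with $\|\delta A\|<\rho$. Its value function is $V_K(x)=x^TP_Kx$, where
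\[
A_{cl}^TP_K+P_KA_{cl}+Q+K^TRK=0 .
\]
The expected cost per subsystem (cf.~\cite{LA}) and its optimal value are
\[
J(K)=\tfrac1k\tr(\Sigma P_K),\qquad v_k=\inf\{J(K)\mid K\text{ admissible for $k$ copies}\}.
\]
If $K$ is a minimizer, we call $V_K$ a \emph{robust optimal value function}. Without the constraint, the optimal value function is $\sum_ix_i^TPx_i$, where $P$ solves the Riccati equation of one subsystem, and the cost per subsystem is $v^\circ=\tr(\Sigma P)$ for every $k$.

Existence is not difficult to obtain (the proof is in the appendix).

\begin{proposition}\label{prop:exist}
Suppose that one copy has an admissible feedback, as is always the case for $B=I$.
\begin{enumerate}[a)]
\item For every $k$ the infimum is attained, and $v^\circ\le v_k\le v_1$.
\item The limit $v_\infty=\lim_{k\to\infty}v_k$ exists and equals $\inf_kv_k$.
\item For a rational subsystem and given $k$, the number $v_k$ can be computed to any accuracy.
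\end{enumerate}
\end{proposition}

We use a generous notion of approximate separability.

\begin{definition}
Let $\{1,\dots,k\}$ be partitioned into groups $\gamma$, and let $x_\gamma=(x_i)_{i\in\gamma}$. A function $V$ is $L$-separable with respect to this partition if there is a function $U(x)=\sum_\gamma U_\gamma(x_\gamma)$ with $U\le V\le LU$.
\end{definition}

Every $V_K$ is $L$-separable, for all $L\ge1$, with respect to the partition with only one group.

\section{Uncoupled LQ systems and equations for projections --- continuous time}\label{sec:cont}

For a matrix consisting of $k\times k$ blocks let $|X|=k^{-1/2}\|X\|_{\mathrm F}$. Then $|XYZ|\le\|X\|\,|Y|\,\|Z\|$. The cost will give us bounds in $|\cdot|$ and the stability radius will give us bounds in $\|\cdot\|$. Together they yield estimates which do not depend on $k$.

\begin{definition}
A projection system is a finite set of equations
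\begin{equation}\label{eq:ps}
\sum_{\nu=1}^dc_{l\nu}\Pi_\nu=g_lI,\qquad l=1,2,\dots,
\end{equation}
with rational $c_{l\nu}$ and $g_l$. Its defect in dimension $k$ is
\[
\Delta_k=\min\Big(\sum_l\Big|\sum_\nu c_{l\nu}\Pi_\nu-g_lI\Big|^2\Big)^{1/2},
\]
where the minimum is taken over orthogonal projections $\Pi_1,\dots,\Pi_d\in\R^{k\times k}$.
\end{definition}

\begin{theorem}\label{thm:red}
There is an algorithm which turns a projection system and an integer $L\ge2$ into a rational, fully actuated subsystem, whose dimension depends only on the number of unknowns, such that the following holds for every $k$.
\begin{enumerate}[a)]
\item If $\Delta_k=0$, then there is a feedback with $r(A_{cl})>\rho$ and $J(K)\le(1+1/L)v^\circ$.
\item Let $K$ be admissible with $J(K)\le Lv^\circ$, and let $V_K$ be $L$-separable with respect to a partition with group sizes $k_\gamma$. Then $\Delta_{k_\gamma}<1/L$ for some $\gamma$.
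\end{enumerate}
In particular, $\Delta_k\ge1/L$ implies $v_k>Lv^\circ$.
\end{theorem}

The rest of this section proves the theorem. The subsystem will consist of integrators $a$, oscillators $y$ and a filter $z$. The robustness constraint is almost tight at the frequencies of the oscillators. This dictates how the feedback uses $y$, so that the oscillators drive the integrators with a signal of our choice. The filter tests the response against~\eqref{eq:ps}.

\subsection{The subsystem}

We begin with two normalizations. First, we may assume that the scalar equations $\sum_\nu c_{l\nu}\pi_\nu=g_l$ have a rational solution $\pi$. Otherwise, taking traces shows that $\Delta_k>0$ for all $k$, and we replace the system by the equation $\Pi_1=\frac12I$ in the same unknowns. This has defect $\frac12\ge1/L$ in every dimension. For the resulting subsystem the hypothesis of b) therefore never holds, and the theorem is vacuously true for the original system.

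Second, for each unknown $\Pi_\nu$ we add an unknown $\Pi_{\nu'}$ and the equation $\Pi_\nu+\Pi_{\nu'}=I$. This does not change the defects. From now on $d$ is the total number of unknowns, and each of them has such a complement.

\paragraph{The signal.} Choose distinct rational numbers $t_{\nu\mu}\in[1,1+\frac1{6d}]$ for $\nu\ne\mu$. Together with $2$ and $3$ they form $2p:=d(d-1)+2$ \emph{nodes}. Let $\chi(s)=\prod_{j=1}^p((s+1)^2+j^2)$. By interpolation there are rational polynomials $\psi_1,\dots,\psi_d$ of degree less than $2p$ such that $b=(\psi_1,\dots,\psi_d)^T/\chi$ satisfies
\begin{equation}\label{eq:b}
b(t_{\nu\mu})=\one-e_\nu+e_\mu,\qquad b(2)=b(3)=\one .
\end{equation}
Here $e_\nu$ are the unit vectors of $\R^d$ and $\one$ is their sum. Below, $j$ and $j'$ range over $\pm1,\dots,\pm p$. Partial fractions give $b(s)=\sum_jf_j/(s+1-\ii j)$ with $f_{-j}=\bar f_j\in\mathbb Q[\ii]^d$.

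\paragraph{The oscillators.} Let
\[
\Omega=\diag_{1\le j\le p}\begin{pmatrix}0&-j\\ j&0\end{pmatrix}\otimes I_d,\qquad E=(1,\dots,1)^T\otimes I_d\in\R^{2pd\times d}.
\]
For $j>0$ let $\varphi_j\in\C^{2p}$ have the entries $\frac12(1+\ii),\frac12(1-\ii)$ in the $j$th pair of coordinates and zeros elsewhere. Put $\varphi_{-j}=\bar\varphi_j$ and $E_j=\varphi_j\otimes I_d$. The $\varphi_j$ form an orthonormal basis, and
\[
\Omega E_j=\ii jE_j,\qquad E_j^*E=I,\qquad E=\sum_jE_j .
\]
The vectors $a_0=\sum_jf_j$ and $y_0=-\sum_jE_jf_j$ are real and rational.

\paragraph{The filter.} Let $N=2pd+3$. Define a matrix $W(s)$ and a vector $w(s)$ by requiring, for all $a\in\C^d$,
\begin{equation}\label{eq:W}
\big(W(s)a+w(s)\big)_l=\frac{\psi_1(s)\cdots\psi_d(s)}{(s+2)^N}\Big(\sum_\nu c_{l\nu}\Big[(s+1)(s+2)\frac{a_\nu}{b_\nu(s)}-(s+1)(s+3)\Big]-g_l\Big).
\end{equation}
For $\Pi=\diag(\Pi_1,\dots,\Pi_d)$ put
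\[
F_\Pi(s)=\frac{I}{s+2}+\frac{\Pi}{(s+1)(s+2)} .
\]
If $\Pi$ is a projection, this is the resolvent of $\Pi-2I$. We need two properties of~\eqref{eq:W}.
\begin{enumerate}
\item[(W1)] If the matrices $\Pi_\nu$ satisfy~\eqref{eq:ps}, whether or not they are projections, then $W(I+F_\Pi)b+w=0$. Indeed, for $a=(I+F_\Pi)b$ the square bracket equals $\Pi_\nu$.
\item[(W2)] At $t=t_{\nu\mu}$ we have $w(t)=0$, and some row of $W(t)$ is a nonzero multiple of $e_\nu^T$. Indeed, $\psi_\nu$ is the only one of the $d$ polynomials which vanishes at $t$, and we can take the row of the equation $\Pi_\nu+\Pi_{\nu'}=I$.
\end{enumerate}
Let $A_z$ be block bidiagonal, with $N$ diagonal blocks $-2I_{d+1}$ and subdiagonal blocks $\frac12I_{d+1}$. Then $r(A_z)\ge\frac32$. Let $(B_z,z_0)$ be the first $d+1$ columns of the identity, with $z_0$ the last of them. The entries of $W$ and $w$ are rational linear combinations of $(s+2)^{-1},\dots,(s+2)^{-N}$. Hence there is a rational matrix $C_z$ with
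\[
(W(s),w(s))=C_z(sI-A_z)^{-1}(B_z,z_0).
\]

\paragraph{Dynamics and cost.} Let $\tau>0$ be a small rational number, $\eta=\tau^2$ and $\alpha=1-\eta^2/2$. The subsystem has the state $x=(a,y,z)$ and the dynamics
\begin{equation}\label{eq:plant}
\dot a=u_a,\qquad \dot y=(\Omega-\alpha I)y+\eta Ea+u_y,\qquad \dot z=A_zz+\eta^4B_za+u_z .
\end{equation}
With $Cx=\eta^{-4}C_zz$, the running cost is
\begin{equation}\label{eq:cost}
\|Cx\|^2+4\tau\eta^{-8}(z_0^Tz)^2+\eta^3\big(\|x\|^2+\|u_a\|^2\big)+\eta^{-21}\big(\|u_y\|^2+\|u_z\|^2\big).
\end{equation}
Finally,
\[
x_0=(a_0,\eta^{-1}y_0,\eta^4z_0),\qquad \Sigma=x_0x_0^T+\eta^9I,\qquad \rho=1-\eta^3 .
\]
The dimension is $n=d+2pd+N(d+1)$.

\paragraph{Conventions.} Constants in $\bigo(\cdot)$ depend only on the projection system, and not on $\eta$, $L$, $k$ or $K$. They arise from the explicit data above by elementary estimates, so upper bounds for them are computable. We assume that $\eta$ is below a threshold of the same kind. For matrices, $\bigo(\cdot)$ refers to $|\cdot|$ unless we say otherwise. Note that $|X|=\bigo(\|X\|)$ for all matrices that occur.

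By Plancherel's theorem, $r(M)\ge\frac12$ and $\|M\|=\bigo(1)$ imply $\int_0^\infty\|e^{tM}x\|^2dt=\bigo(\|x\|^2)$. Writing $K_a,K_y,K_z$ for the block rows of $K$, we obtain
\begin{equation}\label{eq:PK}
\|P_K\|=\bigo(\eta^{-8})\qquad\text{if } K_y=0,\ K_z=0,\ \|K\|=\bigo(1),\ r(A_{cl})\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:free}
We have $\|P\|=\bigo(\eta^{-8})$ and $v^\circ=\tau+\bigo(\eta)$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:PK} for the feedback $u=(-a,0,0)$. Hence $v^\circ=x_0^TPx_0+\bigo(\eta)$.

Let $a(t)$ have the Laplace transform $(I+F_{\diag\pi})b$. It decays exponentially, does not depend on $\eta$, and satisfies $a(0)=\lim_{s\to\infty}sb(s)=a_0$. Start at $x_0$ and apply $u=(\dot a,0,0)$. By (W1) we have $Cx\equiv0$. Since $z_0^Tz=\eta^4e^{-2t}$, the second term of~\eqref{eq:cost} contributes $\tau$. The third contributes $\eta^3\bigo(\eta^{-2})$. Thus $x_0^TPx_0\le\tau+\bigo(\eta)\le1$.

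The optimal control from $x_0$ therefore has $\|u_z\|_{L^2}\le\eta^{10}$. From $\frac d{dt}z_0^Tz=-2z_0^Tz+z_0^Tu_z$ we get $\|z_0^Tz\|_{L^2}\ge\frac12(\eta^4-\eta^{10})$, and so $x_0^TPx_0\ge\tau(1-\eta^6)^2$.
\end{proof}

\subsection{The effect of the robustness constraint}

For an admissible $K$ let $\Phi(s)=(sI-A_{cl})^{-1}$, and let $F(s)=\Phi_{aa}(s)$ be its block belonging to $a$. Both have spectral norm at most $1/\rho\le2$ for $\Re s\ge0$. For any matrix $\xi$ with $nk$ rows, \eqref{eq:plant} gives
\begin{equation}\label{eq:rows}
\begin{aligned}
((s+\alpha)I-\Omega)(\Phi\xi)_y&=\xi_y+\eta E(\Phi\xi)_a+K_y\Phi\xi,\\
(sI-A_z)(\Phi\xi)_z&=\xi_z+\eta^4B_z(\Phi\xi)_a+K_z\Phi\xi .
\end{aligned}
\end{equation}
The next lemma needs no bound on $\|K\|$.

\begin{lemma}\label{lem:forced}
Let $K$ be admissible. Assume that $J(K)\le1$, or that $K_y$ and $K_z$ vanish. Then, uniformly for $\Re s\ge0$,
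\begin{enumerate}[a)]
\item $K_y\Phi(s)$ and $K_z\Phi(s)$ are $\bigo(\eta^6)$;
\item $\Phi_{ya}(s)$ and $\Phi_{za}(s)$ are $\bigo(\eta)$;
\item $(\Phi(s)x_0)_a=(I+F(s))b(s)+\bigo(\eta^{1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Let $K'$ be $K_y$ or $K_z$. If $J(K)\le1$, then $\Sigma\succeq\eta^9I$ and~\eqref{eq:cost} give $\frac1{2\pi}\int|K'\Phi(\ii\omega)|^2d\omega\le\eta^{12}$. The resolvent identity $\Phi(s)=\Phi(t)(I+(t-s)\Phi(s))$ shows that $|K'\Phi(s)|\le3|K'\Phi(t)|$ for imaginary $s,t$ at distance at most one. Squaring and integrating over $t$ proves the claim on the imaginary axis. The maximum principle extends it to the half plane.

b) This follows from a) and~\eqref{eq:rows}, with $\xi$ the block column $(I,0,0)$.

c) Consider the block columns $\xi_j=(0,E_j,0)$ and $D_j=(-\eta I,\alpha E_j,0)$. Multiplying the first line of~\eqref{eq:rows} at $s=\ii j$ by $E_j^*$ yields $D_j^*\Phi(\ii j)\xi_j=I+\bigo(\eta^6)$. Consequently
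\[
|\Phi(\ii j)\xi_j-D_j|^2\le d\rho^{-2}-2d+d(\alpha^2+\eta^2)+\bigo(\eta^6)=\bigo(\eta^3).
\]
Insert this into $\Phi(s)\xi_j=(I-(s-\ii j)\Phi(s))\Phi(\ii j)\xi_j$ and take the rows belonging to $a$. As $\alpha=1+\bigo(\eta^2)$, we obtain
\[
(s+1-\ii j)\,\Phi_{ay}(s)E_j=\eta\big((s-\ii j)F(s)-I\big)+(1+|s-\ii j|)\,\bigo(\eta^{3/2}).
\]
For $\Re s\ge0$ we have $1+|s-\ii j|\le\sqrt2\,|s+1-\ii j|$. Hence
\[
\eta^{-1}\Phi_{ay}(s)E_j=F(s)-\frac{I+F(s)}{s+1-\ii j}+\bigo(\eta^{1/2}).
\]
Now use $(\Phi x_0)_a=\sum_j(F-\eta^{-1}\Phi_{ay}E_j)f_j+\bigo(\eta^4)$.
\end{proof}

\subsection{From projections to feedbacks and back}

\begin{lemma}\label{lem:complete}
If $\Delta_k=0$, then there is a feedback with $K_y=0$, $K_z=0$, $\|K\|=\bigo(1)$,
\[
r(A_{cl})\ge1-\bigo(\eta^4)>\rho\qquad\text{and}\qquad J(K)\le\tau+\bigo(\eta).
\]
\end{lemma}
\begin{proof}
Let $\Pi=\diag(\Pi_\nu)$ be a solution. Put $G=\Pi-(2+\eta)I$ and $u_a=Ga+\eta(GE^T-E^T\Omega)y$. The matrix $Z=\sum_{j\ne j'}E_jE_{j'}^*/(\ii(j-j'))$ is real and symmetric, and $\Omega Z-Z\Omega=EE^T-I$. Let
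\[
M=\begin{pmatrix}G&\eta(GE^T-E^T\Omega)\\ \eta E&\Omega-\alpha I\end{pmatrix},\qquad
X=\begin{pmatrix}I&-\eta E^T\\ -\eta E&I+\eta^2Z\end{pmatrix}\succ0 .
\]
Multiplying out, with errors in the spectral norm, we find
\[
MX+XM^T+X^2+I=\begin{pmatrix}2G+2I+\bigo(\eta^2)&\bigo(\eta^3)\\ \bigo(\eta^3)&\eta^2(I-EE^T+\Omega Z-Z\Omega)+\bigo(\eta^4)\end{pmatrix}.
\]
The upper left block is $\preceq-\eta I$, and the bracket in the lower right block vanishes. Hence the matrix is $\preceq\delta I$ with $\delta=\bigo(\eta^4)$. In particular $MX+XM^T\prec0$, so $M$ is stable. For a complex vector $\xi$ and $\xi'=(\ii\omega I-M)^*\xi$ the inequality gives
\[
(1-\delta)\|\xi\|^2\le2\Re\langle\xi',X\xi\rangle-\|X\xi\|^2\le\|\xi'\|^2 .
\]
Thus $r(M)\ge\sqrt{1-\delta}$. Since $\|A_{cl}-\diag(M,A_z)\|=\eta^4$, the bound on $r(A_{cl})$ follows.

Next, $\|A_{cl}-\diag(\Pi-2I,\Omega-I,A_z)\|=\bigo(\eta)$, so $F=F_\Pi+\bigo(\eta)$ uniformly for $\Re s\ge0$. By~\eqref{eq:rows}, Lemma~\ref{lem:forced}~c) and (W1),
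\[
C\Phi x_0=W(\Phi x_0)_a+w=W\cdot\bigo(\eta^{1/2}).
\]
The function $W$ is square integrable on the imaginary axis. So the four terms of~\eqref{eq:cost} contribute $\bigo(\eta)$, $\tau$, $\eta^3\bigo(\eta^{-2})$ and $0$ to $k^{-1}\tr(x_0^TP_Kx_0)$. The remaining part of $J(K)$ is $\eta^9k^{-1}\tr P_K$, which is $\bigo(\eta)$ by~\eqref{eq:PK}.
\end{proof}

With a view to discrete time, we prove the converse for solutions of the Lyapunov inequality.

\begin{lemma}\label{lem:sound}
Let $\ep:=L\eta^{1/4}\le1$. Let $K$ be admissible, and let $\tilde P$ be symmetric with
\begin{equation}\label{eq:super}
A_{cl}^T\tilde P+\tilde PA_{cl}+Q+K^TRK\preceq0,\qquad \tfrac1k\tr(\Sigma\tilde P)\le2L\tau .
\end{equation}
If $\tilde V(x)=x^T\tilde Px$ is $L$-separable with group sizes $k_\gamma$, then $\min_\gamma\Delta_{k_\gamma}=\bigo(\sqrt\ep)$.
\end{lemma}
\begin{proof}
Write $X\approx Y$ for $|X-Y|=\bigo(\ep)$. Such relations may be multiplied by matrices of spectral norm $\bigo(1)$. We have $\tilde P\succeq P_K$, so $J(K)\le2L\tau\le1$ and Lemma~\ref{lem:forced} applies.

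For real $nk\times k$ matrices define the norm $\Nm(\xi)=|\tilde P^{1/2}\xi|$. It does not increase along the closed loop flow, and $\int_0^\infty|Ce^{tA_{cl}}\xi|^2dt\le\Nm(\xi)^2$. As $\Phi(s)=\int_0^\infty e^{-st}e^{tA_{cl}}dt$, it follows for real $s\ge1$ that
\begin{equation}\label{eq:N}
\Nm(\Phi(s)\xi)\le\Nm(\xi),\qquad |C\Phi(s)\xi|\le\Nm(\xi).
\end{equation}
Since $\Nm(x_0)^2\le2L\tau$, we conclude from~\eqref{eq:rows} and Lemma~\ref{lem:forced} that
\begin{equation}\label{eq:test}
W(s)(\Phi(s)x_0)_a+w(s)\approx W(s)(I+F(s))b(s)+w(s)\approx0\qquad\text{at every node } s.
\end{equation}
The resolvent identity and Lemma~\ref{lem:forced}~b) give
\begin{equation}\label{eq:res}
F(s)-F(t)\approx(t-s)F(s)F(t),\qquad s,t\in[0,3].
\end{equation}

\emph{Step 1: $F$ is almost block diagonal.} Fix $\nu$ and let $Y=e_\nu^TF(1)(I-e_\nu e_\nu^T)$ be the off-diagonal part of the $\nu$th block row of $F(1)$. Let $t=t_{\nu\mu}$. Then $b_\nu(t)=0$, so (W2) and~\eqref{eq:test} show that $e_\nu^TF(t)b(t)\approx0$. By~\eqref{eq:res},
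\[
Yb(t)=e_\nu^TF(1)b(t)\approx(t-1)e_\nu^TF(1)F(t)b(t)\approx(t-1)YF(t)b(t).
\]
As $\|b(t)\|^2=d+2\le2d$, this gives $|Yb(t)|\le\frac{\sqrt{2d}}{3d}|Y|+\bigo(\ep)$. After deleting their $\nu$th entry, the vectors $b(t_{\nu\mu})$, $\mu\ne\nu$, are the columns of $I+\one\one^T\succeq I$. Therefore
\[
|Y|\le\Big(\sum_{\mu\ne\nu}|Yb(t_{\nu\mu})|^2\Big)^{1/2}\le\tfrac{\sqrt2}3|Y|+\bigo(\ep),
\]
and $Y\approx0$. So $F(1)$ commutes with every $e_\nu e_\nu^T$ up to $\bigo(\ep)$.

Let $s\in[0,3]$. By~\eqref{eq:res}, the bounded matrices $I+(s-1)F(1)$ and $I+(1-s)F(s)$ are two-sided inverses of each other up to $\bigo(\ep)$. Hence the second one also commutes with $e_\nu e_\nu^T$ up to $\bigo(\ep)$, and so does $F(s)\approx F(1)(I+(1-s)F(s))$. Thus $F_{\nu\mu}(s)\approx0$ for $\nu\ne\mu$.

\emph{Step 2: idempotents.} Define $X_\nu(s)$ by $F_{\nu\nu}(s)=\frac I{s+2}+\frac{X_\nu(s)}{(s+1)(s+2)}$. By Step~1, \eqref{eq:b} and~\eqref{eq:W}, the relation~\eqref{eq:test} at the last two nodes says that
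\begin{equation}\label{eq:lin}
\sum_\nu c_{l\nu}X_\nu(s)\approx g_lI,\qquad s=2,3 .
\end{equation}
By Step~1, \eqref{eq:res} also holds for $F_{\nu\nu}$. In terms of $X=X_\nu$ it reads
\begin{equation}\label{eq:quad}
(s+2)(t+1)\,X(s)(I-X(t))\approx(s+1)(t+2)\,(I-X(s))X(t).
\end{equation}
Let $Y_1=X(2)(I-X(3))$ and $Y_2=(I-X(2))X(3)$. Then~\eqref{eq:quad} gives $16Y_1\approx15Y_2$. By~\eqref{eq:lin} we have $X_{\nu'}\approx I-X$ at $2$ and $3$, so~\eqref{eq:quad} for $\nu'$ gives $16Y_2\approx15Y_1$. Hence $Y_1\approx Y_2\approx0$, which implies $X(2)\approx X(3)$ and $X(2)^2\approx X(2)$.

Now take $s=2$ in~\eqref{eq:quad} and multiply by $X(2)$ from the left. This shows that the left hand side of~\eqref{eq:quad} is $\approx0$, and then so is the right hand side. It follows that $X(t)\approx X(2)$ for all $t\in[0,3]$.

\emph{Step 3: orthogonal projections.} Here the robustness constraint is used sharply a second time. Let $X=X_\nu(0)$ and $T=F_{\nu\nu}(0)=\frac12(I+X)$. Then $\|T\|\le1/\rho$ and $TX\approx X$, so
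\[
|T^TX-X|^2=|T^TX|^2-\tfrac2k\tr(X^TTX)+|X|^2\le(\rho^{-2}-1)|X|^2+2|X|\,|TX-X|=\bigo(\ep).
\]
Thus $X=X^TX+\bigo(\sqrt\ep)$. A symmetric matrix $Y$ differs by at most $2|Y^2-Y|$ from its spectral projection for $[\frac12,\infty)$. Rounding $X^TX$ in this way, we get orthogonal projections $\Pi_\nu$ which satisfy~\eqref{eq:ps} up to $\bigo(\sqrt\ep)$, and
\begin{equation}\label{eq:F}
F(s)=F_\Pi(s)+\bigo(\sqrt\ep),\qquad s\in[0,3].
\end{equation}

\emph{Step 4: the projections respect the groups.} Let $\Theta_\gamma\in\R^{k\times k}$ be the coordinate projection of the group $\gamma$. Let $\Dg$ replace each $k\times k$ block $X$ of a matrix by $\sum_\gamma\Theta_\gamma X\Theta_\gamma$. This map is a contraction for $|\cdot|$ and for $\|\cdot\|$. It fixes the data of the subsystem and commutes with multiplication by them.

Let $U\le\tilde V\le LU$ with $U$ separable. Then $U\ge0$ and $U(0)=0$, so $U(x)=\sum_\gamma U(\Theta_\gamma x)$ and
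\[
\tilde V(\Theta_\gamma x)\le LU(\Theta_\gamma x)\le LU(x)\le L\tilde V(x).
\]
Applying this column by column, we obtain $\Nm(\Dg\xi)\le\sqrt L\,\Nm(\xi)$.

Now let $\xi=\Phi(2)x_0$ and $\zeta=\xi-\Dg\xi$. By~\eqref{eq:N} we have $\Nm(\zeta)\le(1+\sqrt L)\sqrt{2L\tau}=\bigo(\ep)$, and hence $C\Phi(t)\zeta\approx0$ for $t=t_{\nu\mu}$. On the other hand, $\|\zeta\|=\bigo(\eta^{-1})$, and $I-\Dg$ removes the terms $y_0$, $z_0$ and $w(2)$ from~\eqref{eq:rows} and~\eqref{eq:test}. With Lemma~\ref{lem:forced} this leaves
\[
\zeta_a=\bigo(1),\qquad\zeta_y=\bigo(\eta),\qquad \zeta_z=\eta^4(2I-A_z)^{-1}B_z\zeta_a+\bigo(\eta^5),\qquad W(2)\zeta_a\approx0 .
\]
Using~\eqref{eq:rows} for $\zeta$ and the resolvent identity for $A_z$, we get
\[
C\Phi(t)\zeta=\frac{W(t)-W(2)}{2-t}\zeta_a+W(t)F(t)\zeta_a+\bigo(\eta)\approx W(t)\Big(F(t)+\frac I{2-t}\Big)\zeta_a .
\]
By (W2), $e_\nu^T\big(F(t)+\frac I{2-t}\big)\zeta_a\approx0$. By Lemma~\ref{lem:forced}~c) and~\eqref{eq:F}, the $\nu$th block of $\zeta_a$ is $\frac1{12}(\Pi_\nu-\Dg\Pi_\nu)+\bigo(\sqrt\ep)$. We substitute these bounded blocks for $\zeta_a$, and then $F_\Pi$ for $F$. Since $F_\Pi(t)+\frac I{2-t}$ is block diagonal and $\succeq I$, the result is
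\[
|\Pi_\nu-\Dg\Pi_\nu|=\bigo(\sqrt\ep).
\]

Finally, round the symmetric matrices $\Dg\Pi_\nu$ as in Step~3. This gives projections which commute with all $\Theta_\gamma$ and satisfy~\eqref{eq:ps} up to $\bigo(\sqrt\ep)$. Restricting them to the groups shows that $\sum_\gamma\frac{k_\gamma}k\Delta_{k_\gamma}^2=\bigo(\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Recall that $\eta=\tau^2$. By Lemma~\ref{lem:free} we can compute a rational $\tau$ so small that $L\eta^{1/4}\le1$, that $v^\circ\le2\tau$, that the cost bound of Lemma~\ref{lem:complete} is at most $(1+1/L)v^\circ$, and that the bound of Lemma~\ref{lem:sound} is less than $1/L$. Then a) is Lemma~\ref{lem:complete}, and b) is Lemma~\ref{lem:sound} with $\tilde P=P_K$. The last claim is b) for a minimizer and the partition with one group.
\end{proof}

\section{Uncoupled LQ systems and equations for projections --- discrete time}\label{sec:disc}

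Now let the subsystems evolve by $x_i(t+1)=Ax_i(t)+Bu_i(t)$, and let the cost be a sum over $t\ge0$. The stability radius is the distance from the complex matrices with an eigenvalue of modulus at least one. All other definitions, and Proposition~\ref{prop:exist}, remain the same.

\begin{theorem}\label{thm:disc}
Theorem~\ref{thm:red} also holds in discrete time.
\end{theorem}
\begin{proof}
Take the subsystem of Section~\ref{sec:cont} and its Euler discretization $(I+hA,hI,hQ,hR,\Sigma,h\rho)$ with $h=\eta^{35}$. Rescaling the control makes it fully actuated. We keep the notation $A_{cl}=A+K$, so that the closed loop matrix is $I+hA_{cl}$. If this matrix is stable, its value matrix $P_K^h$ solves
\begin{equation}\label{eq:euler}
A_{cl}^TP_K^h+P_K^hA_{cl}+hA_{cl}^TP_K^hA_{cl}+Q+K^TRK=0 .
\end{equation}
Then $A_{cl}$ is stable in continuous time, $P_K^h$ satisfies the Lyapunov inequality in~\eqref{eq:super}, and $P_K^h\succeq P_K$. Since $\Re s\ge0$ implies $|1+hs|\ge1$, a feedback which is admissible in discrete time is admissible in continuous time.

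Let $K$ be the feedback of Lemma~\ref{lem:complete} or the unconstrained optimal feedback $-R^{-1}P$. In both cases $\|P_K\|=\bigo(\eta^{-8})$ and $\|A_{cl}\|=\bigo(\eta^{-11})$. As $Q\succeq\eta^3I$, we get $hA_{cl}^TP_KA_{cl}\preceq\eta Q$. So $P_K/(1-\eta)$ satisfies~\eqref{eq:euler} with $\preceq$ in place of equality. Hence $I+hA_{cl}$ is stable and $P_K^h\preceq P_K/(1-\eta)$. It follows that the unconstrained optimal cost is again $\tau+\bigo(\eta)$, and that the feedback of Lemma~\ref{lem:complete} costs at most $\tau+\bigo(\eta)$.

It remains to bound the stability radius of that feedback, for which $\|A_{cl}\|=\bigo(1)$. Let $|1+hs|=1$. If $|s|\ge\|A_{cl}\|+1$, then $\sigma_{\min}(sI-A_{cl})\ge1$. Otherwise $\Re s=-h|s|^2/2=\bigo(h)$, and $\sigma_{\min}(sI-A_{cl})\ge1-\bigo(\eta^4)$. The discrete time radius is therefore at least $h(1-\bigo(\eta^4))>h\rho$. We conclude as in the proof of Theorem~\ref{thm:red}, using Lemma~\ref{lem:sound} with $\tilde P=P_K^h$.
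\end{proof}

\section{The robust optimal value function for many subsystems}\label{sec:number}

The example and the two theorems of this section hold in continuous and in discrete time. The example uses nothing beyond the previous sections.

\begin{example}
Let $m\ge2$ and $L\ge m^2$, and consider the single equation
\[
\Pi_1+\dots+\Pi_{m+1}=\tfrac{m+1}mI .
\]
It is solved by the projections onto the vertices of a centered regular simplex in $\R^m$; see~\cite{KRS} for the general theory of such equations. For $k<m$, comparing traces gives $\Delta_k\ge1/(km)>1/L$. The associated subsystem thus satisfies
\[
v_1,\dots,v_{m-1}>Lv^\circ,\qquad v_m\le(1+1/L)v^\circ ,
\]
and no robust optimal value function of $m$ copies is $L$-separable with respect to two or more groups.

For $m=2$, partition its matrix into blocks $P_{i,j}$ according to the two subsystems, and let $\kappa=\|P_{1,1}^{-1/2}P_{1,2}P_{2,2}^{-1/2}\|<1$. The function is $\frac{1+\kappa}{1-\kappa}$-separable, so $\kappa>\frac{L-1}{L+1}$. In this normalization, the mixed second derivative is almost as large as positive definiteness permits, although the system is uncoupled.
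\end{example}

For the main results we need projection systems which describe arbitrary computations with a fixed number of unknowns.

\begin{proposition}\label{prop:halt}
There are a number $d_0$ and an algorithm which assigns to each Turing machine $\TM$ a projection system with $d_0$ unknowns such that
\begin{enumerate}[a)]
\item if $\TM$ halts, then $\Delta_k=0$ for some $k$;
\item if $\TM$ does not halt, then $\inf_k\Delta_k>0$.
\end{enumerate}
\end{proposition}

Without the bound on the number of unknowns, this is a reformulation of~\cite{JNVWY} in the hypergraph language of~\cite{AFLS}. For a fixed number of measurements, Fu, Miller and Slofstra~\cite{FMS} proved that exact membership in sets of quantum correlations is undecidable. We need the form above, in which the machines that do not halt have a positive defect, and derive it from~\cite{JNVWY} in the appendix.

Let $\Sys(\TM,L)$ be the subsystem which Theorem~\ref{thm:red} (or Theorem~\ref{thm:disc}) produces from this projection system. Its dimension is an absolute constant $n_0$.

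\begin{theorem}\label{thm:uncomp}
Fix an integer $L\ge2$. No algorithm decides, for the rational, fully actuated subsystems of dimension $n_0$ which satisfy one of the following conditions, which of the two holds:
\begin{enumerate}[a)]
\item $v_k\le(1+1/L)v^\circ$ for some $k$;
\item $v_k>Lv^\circ$ for all $k$.
\end{enumerate}
Consequently, no algorithm approximates $v_\infty$ within a fixed factor for all rational, fully actuated subsystems of dimension $n_0$.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. Given $\TM$, run it in parallel on all $\Sys(\TM,L')$ with $L'\ge L$, and stop as soon as it answers b). If $\TM$ halts, all these subsystems satisfy a), and we never stop. If $\TM$ does not halt, those with $1/L'\le\inf_k\Delta_k$ satisfy b), and we stop. So the machines that do not halt would be recursively enumerable, which is false.

An approximation of $v_\infty$ within a factor $c$ would distinguish a) from b) for $L>2c^2$, because $v^\circ>0$ is computable.
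\end{proof}

\begin{theorem}\label{thm:nonsep}
Let $L\ge2$ be an integer, and let $\beta$ be any computable function from rational subsystems to positive integers. Then there is a rational, fully actuated subsystem $\Sys$ of dimension $n_0$ with the following properties.
\begin{enumerate}[a)]
\item For some $k_*$ we have $v_{k_*}\le(1+1/L)v^\circ$.
\item For every number of copies and every admissible $K$ with $J(K)\le Lv^\circ$, the function $V_K$ is not $L$-separable with respect to any partition into groups of size at most $\beta(\Sys)$.
\end{enumerate}
In particular, $v_k>Lv^\circ$ for $k\le\beta(\Sys)$, and b) applies to every robust optimal value function of $k_*$ copies.
\end{theorem}
\begin{proof}
Given $\TM$, search for an $L'\ge L$ such that $\Delta_k\ge1/L'$ for all $k\le\beta(\Sys(\TM,L'))$. Each of these tests is decidable by Tarski's theorem~\cite{Tar}. The search succeeds for every machine that does not halt. These machines are not recursively enumerable, so it also succeeds for some machine $\TM$ that halts. For this $\TM$ and the number $L'$ found, Theorem~\ref{thm:red} (or Theorem~\ref{thm:disc}) shows that $\Sys(\TM,L')$ has both properties with $L'$ in place of $L$. Hence it has them with $L$.
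\end{proof}

\begin{remark}\quad
\begin{enumerate}[a)]
\item By Proposition~\ref{prop:exist}, $v_\infty$ is the limit of a computable decreasing sequence. The obstruction thus concerns lower bounds. No computable sequence of lower bounds for $v_\infty$, such as a hierarchy of semidefinite relaxations, comes within a fixed factor of $v_\infty$ for all these subsystems.
\item The effect persists under sufficiently weak coupling. For $B=I$, the feedback $K$ for the system matrix $A+\delta A$ has the same closed loop as the feedback $K+\delta A$ for $A$. The two running costs, and hence the two value functions, differ by at most the factor $\big(1+\|\delta A\|(\|R\|\,\|Q^{-1}\|)^{1/2}\big)^2$, independently of $k$.
\item The restriction to static feedback, which is the setting of~\cite{KJ}, is essential. A dynamic feedback is described by stable, strictly proper responses $\Phi,\Psi$ with $(sI-A)\Phi-B\Psi=I$. The diagonal parts of a response for $k$ copies are responses for one copy. They inherit the bound $\|\Phi\|_{H_\infty}\le1/\rho$, and their mean cost is not larger. So with unlimited controller memory and this robustness constraint, the copies gain nothing by cooperating.
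\end{enumerate}
\end{remark}

\section{Conclusions}

Under a feasible lower bound on the stability radius, an optimal static feedback for the expected cost exists. Its value function, however, need not inherit the product structure of an uncoupled system, even approximately. Nor can the problem in general be reduced to groups of subsystems of a computable size. Thus the constraint which protects the closed loop against weak coupling can itself couple the optimal value function strongly.

Our subsystems are worst cases. Their weights and covariances are badly conditioned, and $n_0$ is very large. It remains open in which dimension cooperation first pays off, and whether $v_\infty$ is computable for $\Sigma=I$. We have also not treated real or structured stability radii, or approximations by functions of overlapping groups of subsystems.

\section{Appendix}

\textbf{Proof of Proposition~\ref{prop:exist}:}
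\begin{proof}
The admissible set is closed, and $J$ is continuous on it. In continuous time,
\[
\frac1{2\pi}\int\|K(\ii\omega I-A_{cl})^{-1}\|_{\mathrm F}^2\,d\omega\ge\frac1{2\pi}\int\frac{\|K\|_{\mathrm F}^2\,d\omega}{(|\omega|+\|A_{cl}\|)^2}=\frac{\|K\|_{\mathrm F}^2}{\pi\|A_{cl}\|},
\]
and in discrete time $P_K\succeq K^TRK$. As $R$ and $\Sigma$ are positive definite, $J(K)\to\infty$ for $\|K\|\to\infty$ in both cases. Direct sums of admissible feedbacks are admissible. So the infimum is attained, $v_k\le v_1$, and the sequence $kv_k$ is subadditive. Fekete's lemma gives b), and $v^\circ\le v_k$ is clear. For rational $v$, the statement $v_k\le v$ is a first order sentence over the real numbers, so c) follows from~\cite{Tar}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:halt}:}
\begin{proof}
A \emph{tracial ultraproduct} is the algebra of norm bounded sequences of complex matrices $X_i\in\C^{k_i\times k_i}$, modulo the sequences with $k_i^{-1/2}\|X_i\|_{\mathrm F}\to0$ along a fixed ultrafilter. We use standard facts; see~\cite{AP}. It is a von Neumann algebra. Finitely many projections in it with sum $I$ are represented by sequences of projections with sum $I$. Hence, for a nonzero projection $H$, the corner of all elements $HXH$ is again a tracial ultraproduct.

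Say that a set of equations for operators \emph{describes} $\TM$ if the following two statements hold. If $\TM$ halts, it has a solution in complex matrices. If it has a solution in a tracial ultraproduct, then $\TM$ halts.

It suffices to construct a projection system with $d_0$ unknowns which describes $\TM$. Indeed, a complex solution of size $k$ gives a real one of size $2k$, and $\inf_k\Delta_k=0$ gives a solution in a tracial ultraproduct.

\medskip\emph{Step 1: any number of unknowns.} A two-player game consists of a probability distribution on finitely many pairs of questions $(x,y)$, a finite set of answers, and a set of losing tuples $(x,y,a,b)$. The main theorem of~\cite{JNVWY} (see Section~1.2 there) provides an algorithm which assigns a game to $\TM$ with the following properties. If $\TM$ halts, some finite dimensional synchronous quantum strategy wins with probability one. Otherwise every finite dimensional quantum strategy wins with probability at most $\frac12$.

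A finite dimensional synchronous strategy has the answer probabilities $\phi(M^x_aM^y_b)$, where $\phi$ is a tracial state on a finite dimensional $C^*$-algebra and the $M_a^x$ are projections with $\sum_aM^x_a=I$~\cite{PSSTW}. Conversely, any two such families $M^x_a,N^y_b$ in $\C^{k\times k}$ define, through the maximally entangled state, a quantum strategy with the probabilities $k^{-1}\tr(M^x_aN^y_b)$.

Consider the projection system
\[
\sum_aM^x_a=I,\qquad\sum_bN^y_b=I,\qquad M^x_a+N^y_b+O_{xyab}=I,
\]
with one equation of the last kind for each losing tuple whose questions have positive probability. That equation has a solution $O_{xyab}$ if and only if $M^x_aN^y_b=0$. A perfect synchronous strategy gives a solution with $N=M$, after restriction to a simple summand on which $\phi$ does not vanish. A solution in a tracial ultraproduct gives strategies whose winning probabilities tend to one along the ultrafilter. So the system describes $\TM$. We write it as
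\begin{equation}\label{eq:cover}
\sum_{\nu=0}^{m-1}c_{l\nu}\Pi_\nu=I,\quad 0\le l<m',\qquad c_{l\nu}\in\{0,1\},\quad m,m'\ge2 .
\end{equation}

\medskip\emph{Step 2: fifteen unitaries.} We lay out~\eqref{eq:cover} on a cyclic tape of length $q=mm'$ and store its coefficients in the binary digits of two integers. For $j=lm+\nu$ let $\delta_{1j}=c_{l\nu}$, and let $\delta_{2j}$ be $1$ if $\nu=0$ and $0$ otherwise. Put $\theta_i=\sum_{j=0}^{q-1}2^j\delta_{ij}$.

Let $D$ be self-adjoint with $0\preceq D\preceq(q-1)I$. Say that a unitary $S$ \emph{advances $D$ by $\ell$} if $Y_S=(D+\ell I-S^*DS)/q$ is idempotent and commutes with $D$. Consider the following conditions on $D$ and eight further operators, where $H$ abbreviates $SY_SS^*$.
\begin{enumerate}[(i)]
\item $S$ and $T$ are commuting unitaries which advance $D$ by $1$ and by $m$, respectively.
\item $\Pi$, $C_1$ and $C_2$ are projections which commute with $D$, and $\Pi T=T\Pi$.
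\item $X_i-2S^*X_iS=C_i-\theta_iH$ and $X_iH=0$ for $i=1,2$.
\item $X_0-S^*X_0S=C_1\Pi-C_2$ and $X_0C_2=0$.
\end{enumerate}

A solution of~\eqref{eq:cover} on $\C^k$ gives a solution on $\C^q\otimes\C^k$ as follows. Let $S$ be the cyclic shift $j\mapsto j+1$ and $T=S^m$. The other operators are block diagonal. At position $j=lm+\nu$, the blocks of $D$, $\Pi$ and $C_i$ are $jI$, $\Pi_\nu$ and $\delta_{ij}I$. For $i=1,2$ the block of $X_i$ is $\sum_{j\le j'<q}2^{j'-j}\delta_{ij'}I$ if $j>0$, and zero if $j=0$. The block of $X_0$ is $\sum_{\mu\ge\nu}c_{l\mu}\Pi_\mu$ if $\nu>0$, and zero if $\nu=0$. All these operators have norm at most $2^q$.

Conversely, take a solution in a tracial ultraproduct. The operator $S^*DS=D+I-qY_S$ has the same spectrum as $D$, which lies in $[0,q-1]$. So $D=(q-1)I$ on the range of $Y_S$, and $D\preceq(q-2)I$ on its kernel. Moreover, with each point $\lambda\ne q-1$ the spectrum contains $\lambda+1$. Hence the spectrum consists of integers. Let $H_j$, with $j$ taken modulo $q$, be the spectral projections of $D$. By (i), $S^*DS$ and $T^*DT$ are $D+I$ and $D+mI$ reduced modulo $q$. Therefore
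\[
SH_jS^*=H_{j+1},\qquad TH_jT^*=H_{j+m},\qquad H=H_0\ne0 .
\]
For an operator $Z$ put $Z^{(j)}=HS^{-j}ZS^jH$. Then $(S^*ZS)^{(j)}=Z^{(j+1)}$, and $Z\mapsto Z^{(j)}$ is a $*$-homomorphism on the operators which commute with $D$.

For $i=1,2$, the equation $X_iH=0$ gives $X_i^{(0)}=X_i^{(q)}=0$. Summing (iii) with the weights $2^j$ therefore yields
\[
\sum_{j=0}^{q-1}2^j\big(C_i^{(j)}-\delta_{ij}H\big)=0 .
\]
Each bracket is a projection or the negative of one, so it has norm $0$ or $1$. As $2^j>\sum_{j'<j}2^{j'}$, all brackets vanish. In particular $C_2=\sum_lH_{lm}$, and $X_0C_2=0$ gives $X_0^{(lm)}=0$ for all $l$. Summing (iv) over $j=lm,\dots,lm+m-1$ now yields
\[
\sum_\nu c_{l\nu}\Pi^{(lm+\nu)}=H .
\]
The unitary $U=S^{-m}T$ commutes with $S$ and $H$, and $\Pi T=T\Pi$ implies $\Pi^{(j+m)}=U\Pi^{(j)}U^*$. Conjugating the $l$th equation by $U^{-l}$, we see that $\Pi^{(0)},\dots,\Pi^{(m-1)}$ solve~\eqref{eq:cover} in the corner of $H$.

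Every complex matrix of norm at most one is the mean of two unitaries, which can be chosen adjoint to each other if the matrix is self-adjoint. So we substitute $D=\frac{q-1}4(2I+U_0+U_0^*)$, and we replace each of $\Pi,C_1,C_2,X_0,X_1,X_2$ by $2^q$ times a sum of two new unitaries. Then (i)--(iv) become polynomial equations, with rational coefficients and degree at most six, in fifteen unitaries and their adjoints. These equations describe $\TM$.

\medskip\emph{Step 3: back to projections.} Introduce a unitary $U_w$ for each word $w$ of length at most six in these thirty letters. Impose the \emph{product relations} $U_uU_v=U_{uv}$ whenever $uv$ has length at most six, including those with the empty word $\emptyset$, and $U_uU_{u^*}=U_\emptyset$ for each letter $u$. The equations of Step~2 then take the linear form $\sum_wc_wU_w=0$. Only these linear equations depend on $\TM$.

We express the products by $3\times3$ block matrices, in the manner of von Staudt's classical construction. Take unknown projections with $\Gamma_1+\Gamma_2+\Gamma_3=I$, and an unknown projection $G^{ij}_w$ for each word $w$ and $1\le i<j\le3$. Abbreviate $Z^{ij}_w=2G^{ij}_w-\Gamma_i-\Gamma_j$. We require that
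\[
\Gamma_i+\Gamma_j-G^{ij}_w,\qquad
\tfrac12\big(\Gamma_i+\Gamma_j+\tfrac35(\Gamma_i-\Gamma_j)+\tfrac45Z^{ij}_w\big),\qquad
\tfrac13\big(I+Z^{12}_u+Z^{23}_v+Z^{13}_w\big)
\]
be projections, the last one for each product relation $U_uU_v=U_w$. Each such requirement amounts to one more unknown and one linear equation. We also require $\sum_wc_wZ^{12}_w=0$ for each of the linear equations above. This is a projection system, and its number $d_0$ of unknowns does not depend on $\TM$.

Given unitaries $U_w$ which satisfy all relations, a solution on $\C^3\otimes\C^k$ is $\Gamma_i=e_ie_i^T\otimes I$ and $Z^{ij}_w=e_ie_j^T\otimes U_w+e_je_i^T\otimes U_w^*$.

Conversely, take a solution in a tracial ultraproduct. By the first requirement, $Z^{ij}_w$ is a self-adjoint unitary in the corner of $\Gamma_i+\Gamma_j$. By the second, it anticommutes with $\Gamma_i-\Gamma_j$. Hence $Z^{ij}_w=Y^{ij}_w+(Y^{ij}_w)^*$, where $Y^{ij}_w=\Gamma_iZ^{ij}_w\Gamma_j$ is a partial isometry with initial projection $\Gamma_j$ and final projection $\Gamma_i$. In particular $\Gamma_1\ne0$. The $(1,3)$ block of the third requirement gives $Y^{12}_uY^{23}_v=Y^{13}_w$. The relations with the empty word yield
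\[
Y^{13}_w=Y^{12}_wY^{23}_\emptyset,\qquad Y^{23}_v=(Y^{12}_\emptyset)^*Y^{12}_vY^{23}_\emptyset .
\]
It follows that the unitaries $U_w=Y^{12}_w(Y^{12}_\emptyset)^*$ in the corner of $\Gamma_1$ satisfy all product relations. They also satisfy the linear equations. So the projection system describes $\TM$.
\end{proof}

\end{document}
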